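# Cardinality Bounds for Functional Representations with Per-letter Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes private data $X$ and useful data $Y$, both on finite alphabets, and discloses $U$ such that $Y$ is a function of $(X,U)$. We ask how many letters $U$ needs when each letter may leak $\epsilon\in(0,2]$. With $m=|\mathcal Y|\ge2$, the known per-letter extension of the Functional Representation Lemma uses up to $|\mathcal X|(m-1)+1$ letters, as many as for zero leakage. We determine the worst case over all sources up to an additive $O(m)$ for two privacy criteria. If every posterior of $X$ must be within $\ell_1$ distance $\epsilon$ of the prior, the answer lies between $\lceil 2/\epsilon\rceil(m-1)+1$ and $\lceil 2(m-1)/\epsilon\rceil+m-1$. In particular, $(n+1)(m-1)$ letters suffice for all sources if and only if $\epsilon\ge 2/n$. If the distance is weighted by the probability of the letter, the answer is $\log_{m/(m-1)}\frac1{m\epsilon}+O(m)$ for $\epsilon\le1/m$. For fixed $m$ and sources with $P_{Y|X}$ bounded below by a fixed $\mu\in(0,1/m)$, both criteria give $(1+o(1))(m-1)\log_m\frac1\epsilon$ as $\epsilon\to0$. Finally, $O(m\log^2m)$ letters beyond the worst-case number bring the utility within one bit of the perfect privacy optimum.

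## I. Introduction

A privacy mechanism turns useful data into a disclosure that says little about correlated private data. In [1], this trade-off is formulated as the privacy funnel. In [2], the zero-leakage case is reduced to a linear program, and in [3], leakage is measured by the average total variation distance. In [4], the average is replaced by a constraint on every disclosed letter, and in [5], different letters receive different budgets.

When the agent observes the private data, the main design tools are the Functional Representation Lemma (FRL) [6] and the Strong Functional Representation Lemma (SFRL) [7]. They are applied under perfect secrecy in [8] and extended to bounded mutual information in [9]. In [10], Zamani, Oechtering and Skoglund consider two per-letter criteria and extend both lemmas to the first of them; see also [11]. More recently, the constant in the SFRL is studied in [12], and the structure of perfect functional representations in [13].

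These extensions obtain no reduction of the alphabet from the leakage. The bound in [10, Lemma 1] is $|\mathcal U|\le|\mathcal X|(|\mathcal Y|-1)+1$, as in the FRL, and the bound in [10, Lemma 2] is quadratic in $|\mathcal X|$. In this paper we ask how small the alphabet can be made when every letter may leak $\epsilon$.

The closest earlier results concern couplings. In [14], it is shown that at zero leakage a randomly chosen source with $|\mathcal X|=|\mathcal Y|=n$ needs $n(n-1)$ letters. In [15, Remark 14], any finite collection of distributions on $m$ symbols is coupled with $(L+1)(m-1)+1$ letters after each distribution is changed by at most $2^{-L}$ in total variation. Such an approximation controls the leakage on average, but it does not control the posterior given a rare letter.

We show that the two criteria of [10] have very different answers. For the second criterion, the factor $|\mathcal X|$ in the FRL can be replaced by about $2/\epsilon$, and in general by nothing smaller. The upper bound follows from a fixed point argument that distributes a total leakage of $2(|\mathcal Y|-1)$ over the letters. For the first criterion the alphabet is logarithmic in $1/\epsilon$. We find its exact leading constant, which for $|\mathcal Y|\ge3$ is smaller than the one suggested by [15]. We then derive an SFRL whose alphabet does not depend on $|\mathcal X|$, and treat the special case where $P_{Y|X}$ is bounded away from zero.

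## II. System Model and Problem Formulation

Let $X$ and $Y$ be random variables (RVs) on finite alphabets $\mathcal X$ and $\mathcal Y=[m]=\{1,\dots,m\}$, where $m\ge2$ and $P_X(x)>0$ for all $x$. No rank condition is imposed. We write $q_x=P_{Y|X}(\cdot|x)$, $d(P,Q)=\sum_x|P(x)-Q(x)|$ and $a_+=\max\{a,0\}$. The set of distributions on $[k]$ is $\Delta_k$, the binary entropy is $h_b$, and $\log$ has base 2 unless a base is shown.

The agent chooses a kernel $P_{U|X,Y}$ with a finite output alphabet. Following [10], the *strong privacy criterion 1* and the *strong privacy criterion 2* are

$$d\big(P_{X,U}(\cdot,u),P_XP_U(u)\big)\le\epsilon\quad\text{for all }u,\tag{1}$$

$$d\big(P_{X|U}(\cdot|u),P_X\big)\le\epsilon\quad\text{for all }u\text{ with }P_U(u)>0.\tag{2}$$

The supremum of $I(Y;U)$ under criterion $i$ is $h^i_\epsilon(P_{XY})$, and the common value at $\epsilon=0$ is $h_0(P_{XY})$. From now on $0<\epsilon\le2$.

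We call $U$ a *functional representation* if $Y=f(X,U)$ for some function $f$. Equivalently, the distributions $r_x=P_{U|X}(\cdot|x)$ satisfy

$$\sum_{u:\,f(x,u)=y}r_x(u)=q_x(y)\quad\text{for all }x,y.\tag{3}$$

The FRL [8, Lemma 1] states that there is a functional representation independent of $X$ with $|\mathcal U|\le|\mathcal X|(m-1)+1$.

**Definition 1.** For $i\in\{1,2\}$, $K^i_\epsilon(m)$ is the smallest $k$ such that every pair $(X,Y)$ with finite $\mathcal X$ and $\mathcal Y=[m]$ has a functional representation that satisfies criterion $i$ and has at most $k$ letters.

Since $P_U(u)=\mathbb E\,r_X(u)$, we have

$$d\big(P_{X,U}(\cdot,u),P_XP_U(u)\big)=\mathbb E|r_X(u)-P_U(u)|=2\,\mathbb E\big(P_U(u)-r_X(u)\big)_+.\tag{4}$$

The left side of (2) is (4) divided by $P_U(u)$. Hence criterion 2 implies criterion 1. Furthermore, if the values $r_x(u)$, $x\in\mathcal X$, lie in an interval of length $a$, then (4) is at most $a/2$.

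The next result shows that restricting to functional representations loses no utility.

**Proposition 1.** The values $h^1_\epsilon$, $h^2_\epsilon$ and $h_0$ are unchanged if $U$ is required to be a functional representation. Moreover, $h_0$ is attained by one.

*Proof.* Apply the FRL to the pair $((X,U),Y)$. This gives $V$ independent of $(X,U)$ such that $Y$ is a function of $(X,U,V)$. The letter $(u,v)$ has the same posterior of $X$ as $u$ and no larger probability, and $I(Y;U,V)\ge I(Y;U)$.

At zero leakage, $P_{Y|U}(\cdot|u)$ is the law of $f(X,u)$. Letters with the same map $f(\cdot,u)$ can therefore be merged, and $h_0$ is the value of a linear program over distributions on $\mathcal Y^{\mathcal X}$. ∎

**Remark 1.** Criterion 1 restricts the utility only if the alphabet is limited. Indeed, let $U=(Y,V)$, where $V$ is independent of $(X,Y)$ and uniform on $\lceil2/\epsilon\rceil$ values. Then (4) is at most $2P_U(u)\le\epsilon$, the Markov chain $X-Y-U$ holds, and $I(Y;U)=H(Y)$. Thus the condition $|\mathcal U|\le|\mathcal Y|$ in [10, Proposition 5], on which the upper bound in [10, Theorem 2] rests, has to be read as an additional assumption. This is a further reason to treat $|\mathcal U|$ as a design parameter.

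## III. Main Results

We first describe a procedure that produces solutions of (3). It always draws from the largest remaining probability, as does the greedy coupling of [14].

Let $q\in\Delta_m$, let $k\ge m$, and let $b\in\mathbb R_+^k$ be a vector of *caps*. Start from $s^0=q$. In step $u=1,\dots,k$, let $y_u$ be the smallest index that maximizes $s^{u-1}$, and set

$$G_u(q,b)=\min\{b_u,\ s^{u-1}(y_u)\}.$$

Obtain $s^u$ by subtracting $G_u(q,b)$ from entry $y_u$. Let $R(q,b)=1-\sum_uG_u(q,b)$ be the mass that is left over. Let $\Lambda(q,b)$ be the $m$-th largest of the $k$ nonnegative numbers $b_u-G_u(q,b)$.

**Lemma 1.** The functions $G$, $R$ and $\Lambda$ are continuous in $b$. Furthermore:

(i) If $\Lambda>0$, or if at least $m$ caps are at least 1, then $R=0$.

(ii) If $\sum_ub_u=1$, then $\Lambda=0$.

(iii) If $R=0$, then $\sum_{u:\,y_u=y}G_u=q(y)$ for all $y$.

*Proof.* The decreasing rearrangement of $s^u$ is obtained from that of $s^{u-1}$ by replacing the first entry $a$ with $(a-b_u)_+$ and sorting again. Both operations are continuous, and $G_u=\min\{b_u,a\}$. This proves continuity.

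Under either hypothesis of (i), there are at least $m$ steps with $b_u\ge s^{u-1}(y_u)$. Each of them sets a positive entry to zero, unless all entries are already zero. Hence $s^k=0$.

For (ii), suppose $\Lambda>0$. Then (i) gives $\sum_uG_u=1=\sum_ub_u$. Since $G_u\le b_u$, we get $G=b$, a contradiction. Finally, (iii) restates $s^k=0$. ∎

Next we extend the FRL to letters with individual budgets, in the sense of [5].

**Theorem 1.** Let $k\ge m$ and $\epsilon_1\ge\dots\ge\epsilon_k\ge0$.

(a) If

$$\sum_{u=m}^k\epsilon_u\ge2(m-1),\tag{5}$$

then every pair $(X,Y)$ has a functional representation on $[k]$ with $d(P_{X|U}(\cdot|u),P_X)\le\epsilon_u$ whenever $P_U(u)>0$.

(b) If $\sum_{u=1}^k\epsilon_u<2(m-1)$, then some pair $(X,Y)$ has no such representation.

*Proof.* Part (b) is proved in Appendix A. For part (a), let

$$\Phi=\Big\{\phi\in[0,1]^k:\ \sum_u\phi_u=m\Big\}.$$

Every $\phi\in\Phi$ has at least $m$ entries that are at least $1/k$, since otherwise its sum would be less than $(m-1)+1$.

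For $(c,\phi,\theta)\in\Delta_k\times\Phi\times[0,k]^{\mathcal X}$, run the procedure on $q_x$ with caps

$$b_x=c+\theta_x\phi.$$

Here $c$ is a candidate for $P_U$, the vector $\phi$ selects the letters that may exceed $c$, and $\theta_x$ sets the size of the excess. Denote the outputs by $r_x=G(q_x,b_x)$, $R_x$ and $\Lambda_x$, and put

$$z_u=2\,\mathbb E\big(c_u-r_X(u)\big)_+-\epsilon_uc_u.$$

With $\Pi$ denoting Euclidean projection, define

$$c'_u=\mathbb E\big[r_X(u)+R_X/k\big],\qquad\phi'=\Pi_\Phi(\phi-z),\qquad\theta'_x=\Pi_{[0,k]}(\theta_x+R_x-\Lambda_x).$$

By Lemma 1, this is a continuous map of a nonempty compact convex set into itself. By Brouwer's theorem it has a fixed point $(c,\phi,\theta)$.

*Step 1: $R_x=\Lambda_x=0$ for every $x$.* Suppose $R_x>0$. Then $\Lambda_x=0$ by Lemma 1(i), so $\theta'_x=\theta_x$ forces $\theta_x=k$. At least $m$ caps are then at least 1, which gives $R_x=0$, a contradiction. Hence $R_x=0$. Now suppose $\Lambda_x>0$. Then $\theta'_x=\theta_x$ forces $\theta_x=0$, so $b_x=c$. This contradicts Lemma 1(ii).

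*Step 2: the representation.* Let $f(x,u)$ be the symbol chosen in step $u$ of the run on $q_x$. By Lemma 1(iii), (3) holds, and $c'=c$ gives $P_U=c$. Since $\Lambda_x=0$ and $b_x\ge c$, each $x$ has at most $m-1$ letters with $r_x(u)<c_u$. Thus

$$\sum_{u=1}^k\Pr\{r_X(u)<c_u\}\le m-1.\tag{6}$$

By (4), it remains to show that $z_u\le0$ for all $u$.

*Step 3: the budgets are met.* Suppose $z_v>0$. If $\phi_v=0$, then $r_x(v)\le c_v$ for all $x$. As $\mathbb E\,r_X(v)=c_v$, equality holds for all $x$, which gives $z_v\le0$. Therefore $\phi_v>0$.

The equation $\phi=\Pi_\Phi(\phi-z)$ means that $\phi$ minimizes $\langle z,\cdot\rangle$ over $\Phi$. Let $S=\{u:z_u\le0\}$. Every $u\in S$ has $\phi_u=1$, since otherwise moving weight from $v$ to $u$ would decrease $\langle z,\phi\rangle$. Hence $|S|\le m-\phi_v$, that is, $|S|\le m-1$.

For $u\notin S$ we have

$$\epsilon_uc_u<2\,\mathbb E\big(c_u-r_X(u)\big)_+\le2c_u\Pr\{r_X(u)<c_u\}.$$

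So $c_u>0$ and $\epsilon_u<2\Pr\{r_X(u)<c_u\}$. Summing over the nonempty set of such $u$ and using (6), we obtain

$$\sum_{u=m}^k\epsilon_u\le\sum_{u\notin S}\epsilon_u<2(m-1).$$

This contradicts (5). ∎

### A. Lower and upper bounds on $K^2_\epsilon(m)$

The next lemma shows that, in the worst case, leakage saves no letter at all until $|\mathcal X|$ exceeds $\lceil2/\epsilon\rceil$.

**Lemma 2.** For every $1\le n\le\lceil2/\epsilon\rceil$ there is a pair $(X,Y)$ with $|\mathcal X|=n$ for which every functional representation satisfying criterion 2 has at least $n(m-1)+1$ letters.

*Proof.* See Appendix A. ∎

**Theorem 2.** For all $m\ge2$ and $0<\epsilon\le2$,

$$\Big\lceil\frac2\epsilon\Big\rceil(m-1)+1\ \le\ K^2_\epsilon(m)\ \le\ \Big\lceil\frac{2(m-1)}\epsilon\Big\rceil+m-1.\tag{7}$$

*Proof.* The lower bound is Lemma 2. The upper bound is Theorem 1(a) with all budgets equal to $\epsilon$. ∎

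The two sides of (7) differ by at most $m-2$. They give the following exact results.

**Corollary 1.** Let $n\ge1$ be an integer.

(i) $K^2_\epsilon(m)\le(n+1)(m-1)$ if and only if $\epsilon\ge2/n$.

(ii) If $\frac{2(m-1)}{n(m-1)+1}\le\epsilon<\frac2n$, then $K^2_\epsilon(m)=(n+1)(m-1)+1$.

(iii) $K^2_\epsilon(2)=\lceil2/\epsilon\rceil+1$ for all $0<\epsilon\le2$.

*Proof.* If $\epsilon\ge2/n$, the right side of (7) is at most $(n+1)(m-1)$. If $\epsilon<2/n$, the left side is at least $(n+1)(m-1)+1$, and in the range of (ii) the right side equals this number. For $m=2$ the two sides coincide. ∎

**Remark 2.** For $m\ge3$ we do not determine $K^2_\epsilon(m)$ exactly for every $\epsilon$, and we do not know whether the lower bound in (7) is always attained. Theorem 1(a) is an existence result, and no efficient algorithm is claimed.

### B. Lower and upper bounds on $K^1_\epsilon(m)$

Let

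$$\rho=1-\frac1m,\qquad\ell=\frac{\big(\ln\frac1{m\epsilon}\big)_+}{\ln\frac m{m-1}}.$$

**Theorem 3.** For all $m\ge2$ and $0<\epsilon\le2$,

$$\ell-42m\ \le\ K^1_\epsilon(m)\ \le\ \ell+2m.$$

*Proof.* The lower bound is proved in Appendix B. For the upper bound, let $j=\lceil\ell\rceil$, so that $\rho^j\le m\epsilon$. Run $j$ steps of the procedure on each $q_x$ with caps $b_u=\rho^{u-1}/m$. By induction, the mass remaining before step $u$ is $\rho^{u-1}$, so its largest entry is at least $b_u$. Hence $r_x(u)=b_u$ for all $x$, and these $j$ letters leak nothing.

Now split each nonzero remaining entry $s^j(y)$ into $\lceil ms^j(y)/\rho^j\rceil$ equal pieces. There are fewer than $2m$ pieces, each at most $\rho^j/m\le\epsilon$. Assign them to $2m-1$ further letters, one piece per letter, padding with zeros. Then (3) holds. These letters have $0\le r_x(u)\le\epsilon$, so (1) holds. ∎

**Remark 3.** In this construction the average leakage $\sum_uP_U(u)\,d(P_{X|U}(\cdot|u),P_X)$ is at most $2\rho^j$. Taking $j=\lceil m\ln(2/\epsilon)\rceil$, at most $m\ln(2/\epsilon)+2m$ letters give average leakage at most $\epsilon$. By Theorem 2, for fixed $m$, imposing the same bound on every letter needs exponentially more letters in the worst case.

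### C. Utility with a small alphabet

The preceding results do not control $I(Y;U)$. We now add perfectly private letters sampled from an optimal mechanism. The sampling step is in the spirit of Newman's reduction of shared randomness [16].

**Theorem 4.** Let $i\in\{1,2\}$ and $0<\beta\le1/4$. Every pair $(X,Y)$ has a functional representation that satisfies criterion $i$ and

$$|\mathcal U|\le K^i_\epsilon(m)+\frac{m-1}{\beta^2},\qquad I(Y;U)\ge h_0(P_{XY})-h_b(\beta)-\beta\log m.$$

*Proof.* See Appendix C. ∎

The SFRL [7, Theorem 1] gives a functional representation $Z$ independent of $X$ with $H(Y|Z)\le I(X;Y)+\log(I(X;Y)+1)+4$. Take $\beta=1/(5\log m)$ in Theorem 4. Since $h_b(1/5)+1/5<1$, we obtain the following extension.

**Corollary 2.** Every pair $(X,Y)$ has a functional representation that satisfies criterion 2 and

$$|\mathcal U|\le\Big\lceil\frac{2(m-1)}\epsilon\Big\rceil+(m-1)(1+25\log^2m),$$

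$$I(Y;U)\ge h_0(P_{XY})-1\ge H(Y|X)-\log(I(X;Y)+1)-5.$$

For criterion 1, the same utility is achieved with at most $\ell+2m+25(m-1)\log^2m$ letters.

### D. Special case: $P_{Y|X}$ is bounded away from zero

The lower bounds above use conditional probabilities of many different magnitudes. For $0<\mu<1/m$, let $K^i_\epsilon(m,\mu)$ be defined as $K^i_\epsilon(m)$, but only over pairs with $q_x(y)\ge\mu$ for all $x,y$. In this case the two criteria agree to first order.

**Theorem 5.** For fixed $m\ge2$, fixed $0<\mu<1/m$ and $i\in\{1,2\}$,

$$\lim_{\epsilon\to0}\frac{K^i_\epsilon(m,\mu)}{\log_m(1/\epsilon)}=m-1.$$

*Proof.* See Appendix D. ∎

For $m\ge3$ this growth is strictly slower than that in Theorem 3. The constant is the counting threshold of random number partitioning, studied for two parts in [17] and for several parts in [18], [19]. Here a single list of numbers has to serve all target proportions.

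### E. Example

Let $m=4$, $|\mathcal X|=10^4$ and $\epsilon=0.015$. The cardinality bound of [10, Lemma 1] is $30001$. Under criterion 2, both sides of (7) equal $403$. Thus $403$ letters suffice for every source, and a source with $134$ private symbols already needs all of them. Under criterion 1 we have $\ell\approx9.78$, so $17$ letters suffice.

## Appendix A

Consider a functional representation with at most $k$ letters. By (3), for every $(x,y)$ with $q_x(y)>0$ we can choose a letter $u=u(x,y)$ such that

$$f(x,u)=y,\qquad q_x(y)/k\le r_x(u)\le q_x(y).\tag{8}$$

For a fixed $x$ these letters are distinct. Let $\nu(x,y)=(x-1)(m-1)+y$ for $y<m$. These are distinct positive integers.

*Proof of Lemma 2.* For $n=1$ take $Y$ uniform. Let $n\ge2$. Since $(n-1)\epsilon/2<1$, there is $p>\epsilon/2$ such that $p'=1-(n-1)p>0$. Let $P_X(x)=p$ for $x<n$ and $P_X(n)=p'$. Let $q_n$ be uniform. For $x<n$ and $y<m$ let $q_x(y)=\zeta^{\nu(x,y)}$, with the remaining mass on $y=m$, where $\zeta>0$ is small.

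Suppose that a representation with at most $k=n(m-1)$ letters satisfies (2). Let $x<n$, $y<m$ and $u=u(x,y)$. By (2),

$$p-\epsilon/2\le P_{X|U}(x|u)\le1.$$

Since $P_U(u)=p\,r_x(u)/P_{X|U}(x|u)$, (8) gives

$$\frac pk\,\zeta^{\nu(x,y)}\le P_U(u(x,y))\le\frac p{p-\epsilon/2}\,\zeta^{\nu(x,y)}.\tag{9}$$

On the other hand, each of the $m$ distinct letters $u(n,y)$ has probability at least $p'/(mk)$.

Choose $\zeta$, depending only on $n,m,p,\epsilon$, so small that the intervals in (9) are pairwise disjoint and lie below $p'/(mk)$. We have then found $(n-1)(m-1)+m=k+1$ distinct letters, a contradiction. ∎

*Proof of Theorem 1(b).* Let $X$ be uniform on $[N]$, and let $q_x(y)=\zeta^{\nu(x,y)}$ for $y<m$, where $\zeta=1/(kN^2)$. Suppose that a representation on $[k]$ meets the budgets.

Let $n_u$ be the number of pairs $(x,y)$ with $y<m$ and $u(x,y)=u$. These pairs have distinct values of $x$. If $(x',y')$ is the one with the smallest exponent, then by (8) each of the others satisfies

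$$P_{X|U}(x|u)\le\frac{r_x(u)}{r_{x'}(u)}\le k\zeta=N^{-2}.$$

Hence $\epsilon_u\ge2(n_u-1)(N^{-1}-N^{-2})$, which also holds when $n_u=0$. Since $\sum_un_u=N(m-1)$,

$$\sum_u\epsilon_u\ge2\big(N(m-1)-k\big)(N^{-1}-N^{-2}).$$

The right side tends to $2(m-1)$, so this fails for large $N$. ∎

## Appendix B

We prove the lower bound in Theorem 3. We may assume $m\epsilon<1$. Let $X$ be uniform on $[N]$ with $N=\lceil\epsilon^{-3/2}\rceil$, and let

$$q_x=\big(t_x,\dots,t_x,\ 1-(m-1)t_x\big),\qquad t_x=\min\Big\{\frac{\epsilon N^2}{x^2},\ \frac1{m-1}\Big\}.$$

Consider a functional representation that satisfies (1), with letter probabilities $0<w_1\le\dots\le w_k$. Let $W_i=w_1+\dots+w_i$ and $W_0=0$. We show that

$$\rho^k<2^{60}m\epsilon.\tag{10}$$

Since $\ln(1/\rho)\ge1/m$ and $60\ln2<42$, this gives $k\ge\ell-42m$. The idea is that $m-1$ probabilities slightly below $w_{i+1}$ must be assembled almost entirely from the first $i$ letters.

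Suppose that (10) fails. Define

$$\eta_i=2^{-8}e^{-i/(24m)},\qquad\kappa_i=\frac12\exp\Big(-\frac6m\sum_{j=i}^{k-1}\eta_j\Big).$$

We have $\sum_{j\ge0}e^{-j/(24m)}\le25m$ and $150/256<\ln2$. Hence $1/4\le\kappa_i\le1/2$. We prove by downward induction that

$$W_i\ge\kappa_i\rho^{k-i},\qquad i=k,\dots,0.\tag{11}$$

At $i=0$ this is the desired contradiction. The case $i=k$ is clear. Fix $i<k$, assume (11) for all larger indices, and put

$$\eta=\eta_i,\qquad w=\min\Big\{w_{i+1},\frac1{m-1}\Big\},\qquad\sigma=\sqrt{\epsilon/w}.$$

*Step 1: the letters above $i$ are large compared with $\epsilon$.* For $u>i$, the induction hypothesis and the failure of (10) give

$$w_u\ge\frac{W_u}u\ge2^{58}\epsilon\,\frac{e^{u/m}}{u/m}\ge2^{58}\epsilon\,e^{u/(2m)},$$

where the last step uses $e^{s/2}\ge s$. The failure of (10) also gives $1/(m-1)\ge2^{60}\epsilon\,e^{k/m}$. Since $w_u\ge w$ for $u>i$, we obtain

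$$\sigma\le2^{-29}e^{-i/(4m)},\qquad\frac\epsilon{w_u}\le2^{-29}\sigma\,e^{-u/(4m)}\quad(u>i).\tag{12}$$

*Step 2: test inputs.* Let $J=\{x:(1-2\eta)w\le t_x\le(1-\eta)w\}$. Then $x\in J$ if and only if

$$\sigma(1-\eta)^{-1/2}\le x/N\le\sigma(1-2\eta)^{-1/2}.$$

This interval lies in $(0,1]$ and has length at least $\sigma\eta/2$. Furthermore, $\sigma\ge\sqrt\epsilon$ and $\eta\ge2^{-8}\rho^k\ge4\epsilon$, so $1/N\le\sigma\eta/4$. Thus

$$P_X(J)\ge\sigma\eta/2-1/N\ge\sigma\eta/4.\tag{13}$$

Define

$$T(x)=\sum_{u\le i}\big(r_x(u)-w_u\big)_++\frac w\eta\sum_{u>i}\Big(1-\frac{r_x(u)}{w_u}\Big)_+.$$

Let $x\in J$, and let $u>i$ satisfy $f(x,u)<m$. Then $r_x(u)\le t_x\le(1-\eta)w_u$. So $u$ contributes at least $w\ge r_x(u)$ to $T(x)$. Summing (3) over $y<m$ therefore gives

$$(m-1)(1-2\eta)w\le(m-1)t_x\le W_i+T(x),\qquad x\in J.\tag{14}$$

*Step 3: $T$ is small at some test input.* We have

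$$\begin{aligned}\mathbb E\,T(X)&\overset{(a)}\le\frac{i\epsilon}2+\frac w{2\eta}\sum_{u>i}\frac\epsilon{w_u}\overset{(b)}\le2^{-30}w\sigma\,e^{-i/(4m)}\Big(i+\frac{4m}\eta\Big)\\&\overset{(c)}\le2^{-27}\,\frac{mw\sigma}\eta\,e^{-i/(8m)}=\frac{mw\sigma\eta^2}8.\end{aligned}$$

Here (a) follows from (1) and (4), (b) from $\epsilon=w\sigma^2$ and (12), and (c) from $ie^{-i/(8m)}\le4m$ and $\eta\le1$. By (13), some $x\in J$ has $T(x)\le mw\eta/2\le(m-1)w\eta$. Then (14) yields

$$W_i\ge(1-3\eta)(m-1)w.$$

If $w=1/(m-1)$, then $W_i\ge1/2$ and (11) holds. Otherwise $w=w_{i+1}$. Using $(1-3\eta)^{-1}\le1+6\eta$, we get

$$W_{i+1}=W_i+w\le W_i\Big(1+\frac{1+6\eta}{m-1}\Big)\le\rho^{-1}e^{6\eta/m}\,W_i.$$

Thus (11) for $i+1$ implies (11) for $i$. ∎

## Appendix C

We prove Theorem 4. By Proposition 1, there is $Z$ independent of $X$ with $Y=F(X,Z)$ and $I(Y;Z)=h_0(P_{XY})$. Put

$$L=\Big\lceil\frac{m-1}{\beta^2}\Big\rceil,\qquad L'=L-m+1,\qquad\gamma=\frac{m-1}L\le\beta^2.$$

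Fix values $z_1,\dots,z_{L'}$ of $Z$. Let $N_x(y)$ be the number of indices $j$ with $F(x,z_j)=y$, and let $C_x(y)=\lfloor Lq_x(y)\rfloor$. Then $\sum_yC_x(y)\ge L'$. Hence there is a map $f(x,\cdot):[L']\to[m]$ that takes each value $y$ at most $C_x(y)$ times and differs from $j\mapsto F(x,z_j)$ at only

$$D_x=\sum_y\big(N_x(y)-C_x(y)\big)_+$$

indices. Set $r_x(j)=1/L$ for $j\in[L']$. These letters leak nothing.

The unused part of $q_x$ equals $\gamma\tilde q_x$ for some $\tilde q_x\in\Delta_m$. Take a functional representation of the source $(P_X,\tilde q)$ that satisfies criterion $i$ and has at most $K^i_\epsilon(m)$ letters. Multiply its probabilities by $\gamma$ and append its letters. Scaling leaves the posteriors unchanged and multiplies (4) by $\gamma$. The resulting $U$ is therefore a functional representation of $(X,Y)$ that satisfies criterion $i$. Its size is as claimed, since $L'\le(m-1)/\beta^2$.

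Let $\hat Y=F(X,z_U)$ if $U\in[L']$, and $\hat Y=1$ otherwise. Then

$$P_e=\Pr\{Y\ne\hat Y\}\le\gamma+\mathbb E\,D_X/L.$$

By Fano's inequality,

$$H(Y|U)\le H(\hat Y|U)+H(Y|\hat Y)\le\frac1L\sum_{j=1}^{L'}H(Y|Z=z_j)+h_b(P_e)+P_e\log m.\tag{15}$$

Now draw the $z_j$ independently from $P_Z$. Then $N_x(y)$ is binomial with parameters $L'$ and $q_x(y)$, and

$$D_x\le\sum_y\big(N_x(y)-L'q_x(y)\big)_++m-1.$$

The mean of the sum is at most

$$\frac12\sum_y\sqrt{L'q_x(y)(1-q_x(y))}\le\frac12\sqrt{L(m-1)}.$$

So the mean of $P_e$ is at most $2\gamma+\frac12\sqrt\gamma\le\beta$. By Jensen's inequality, the mean of the right side of (15) is at most $H(Y|Z)+h_b(\beta)+\beta\log m$. Some choice of the $z_j$ does at least as well as the mean. ∎

## Appendix D

We prove Theorem 5. The following lemma combines a second moment bound with the doubling argument of Erdős and Rényi [20].

**Lemma 3.** For every $m\ge2$ and $\alpha>0$ there are a prime $p$ and integers $a_1,\dots,a_n\in\{0,\dots,p-1\}$, with $n\le(1+\alpha)(m-1)\log_mp$, that have the following property. For every $v\in\mathbb Z_p^{m-1}$, some map $g:[n]\to[m]$ satisfies

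$$\sum_{j:\,g(j)=y}a_j\equiv v_y\pmod p\quad\text{for all }y<m.$$

*Proof.* Let $t$ be a large multiple of $m$. By Bertrand's postulate, there is a prime $p$ with

$$m^{t/(m-1)}\le p\le2m^{t/(m-1)}.$$

Let $\mathbf e_1,\dots,\mathbf e_{m-1}$ be the standard basis of $\mathbb Z_p^{m-1}$, let $\mathbf e_m=0$, and put $\Sigma(g)=\sum_ja_j\mathbf e_{g(j)}$. Let $\mathcal F$ be the set of maps $[t]\to[m]$ that take each value $t/m$ times. This is a largest type class, so $|\mathcal F|\ge m^t(t+1)^{-m}$.

Draw $a_1,\dots,a_t$ independently and uniformly. For $g,g'\in\mathcal F$, consider the graph on $[m]$ with edges $\{g(j),g'(j)\}$. Let its components have sizes $m_1,\dots,m_c$. The vectors $\mathbf e_{g(j)}-\mathbf e_{g'(j)}$ span a space of dimension $m-c$. Hence

$$\Pr\{\Sigma(g)=\Sigma(g')\}=p^{-(m-c)}.$$

Given $g$ and the partition of $[m]$ into components, the number of possible $g'$ is at most

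$$\prod_{i=1}^cm_i^{tm_i/m}\le m^{t(m-c)/(m-1)}\le p^{m-c}.$$

The first inequality uses $s\ln s\le\frac{s-1}{m-1}\,m\ln m$ on $[1,m]$, which follows from convexity.

There are at most $m^m$ partitions. So for some choice of the $a_j$, at most $m^m|\mathcal F|$ ordered pairs have $\Sigma(g)=\Sigma(g')$. By the Cauchy–Schwarz inequality, $\Sigma$ then takes at least $|\mathcal F|/m^m$ values. These form a fraction at least $\tau=(2m(t+1))^{-m}$ of $\mathbb Z_p^{m-1}$.

Let $B$ be the set of values not yet reached. Append to the list the $m-1$ coordinates of a vector $a'$. Sending all of them to $m$ adds $0$ to $\Sigma$, and sending coordinate $y$ to $y$ adds $a'$. The unreached set is now contained in $B\cap(B+a')$. For uniform $a'$, the mean density of this set is the square of the density of $B$.

Thus $s$ suitable rounds leave an unreached density of at most $\exp(-\tau2^s)$. This is below $p^{-(m-1)}$ for some $s=O(\log t)$, and then every value is reached. The list has length $n=t+O(\log t)$, while $t\le(m-1)\log_mp$. Taking $t$ large completes the proof. ∎

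*Upper bound.* Fix $\alpha>0$ and take $p,a_1,\dots,a_n$ from Lemma 3. Let $L=\lceil\log_p(3m/\epsilon)\rceil$ and $M=\lceil n/\mu\rceil$. We use $nL+M$ letters with integer weights $\omega_u$. The weights are $a_jp^l$ for $j\in[n]$ and $0\le l<L$, together with $M$ copies of $p^L$. The first $nL$ weights sum to at most $np^L$. Let $Q$ be the total weight.

Fix $x$. Put $v_y=\lfloor Qq_x(y)\rfloor$ for $y<m$, and $v_m=Q-\sum_{y<m}v_y$. Since $Q\mu\ge np^L$, for all $y$ we have

$$v_y\ge np^L,\qquad|Qq_x(y)-v_y|\le m.$$

For $l=0,\dots,L-1$ in turn, use Lemma 3 to assign the weights $a_jp^l$ to symbols. Do this so that, for each $y<m$, the difference between $v_y$ and the total weight assigned to $y$ becomes divisible by $p^{l+1}$.

At the end, the $m$ differences are nonnegative and sum to $Mp^L$. The first $m-1$ of them are multiples of $p^L$, and hence so is the last. The remaining $M$ weights therefore fill them exactly. This defines $f(x,\cdot)$.

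Set $r_x(u)=\omega_uq_x(y)/v_y$, where $y=f(x,u)$. Then (3) holds, and

$$\Big|r_x(u)-\frac{\omega_u}Q\Big|\le\xi\,\frac{\omega_u}Q,\qquad\xi=mp^{-L}\le\frac\epsilon3.$$

By (4), every letter of positive weight has $d(P_{X|U}(\cdot|u),P_X)\le\xi/(1-\xi)\le\epsilon$. Therefore

$$K^1_\epsilon(m,\mu)\le K^2_\epsilon(m,\mu)\le nL+M\le(1+\alpha)(m-1)\log_m\frac1\epsilon+O(1),\tag{16}$$

where the last term does not depend on $\epsilon$.

*Lower bound.* Let $k=K^1_\epsilon(m,\mu)$. By (16), $k=O(\log(1/\epsilon))$, so $k\epsilon\to0$. The set $\{q\in\Delta_m:q(y)\ge\mu\text{ for all }y\}$ is a simplex of dimension $m-1$. For small $\epsilon$ it contains $N\ge C(k\epsilon)^{-(m-1)}$ points at pairwise distance greater than $4k\epsilon$, where $C>0$ depends only on $m$ and $\mu$. Let these points be the $q_x$, and let $X$ be uniform.

Take a functional representation with at most $k$ letters that satisfies (1), and put

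$$\hat q_x(y)=\sum_{u:\,f(x,u)=y}P_U(u).$$

By (3) and (4), $\mathbb E\,d(q_X,\hat q_X)\le k\epsilon$. Hence at least $N/2$ values of $x$ have $d(q_x,\hat q_x)\le2k\epsilon$. Their maps $f(x,\cdot)$ are distinct, so $m^k\ge N/2$. It follows that

$$k\ge(m-1)\log_m\frac1\epsilon-O\Big(\log\log\frac1\epsilon\Big).$$

Since $\alpha$ in (16) is arbitrary, Theorem 5 follows. ∎
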